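\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gen}{\operatorname{gen}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\wh}{\widehat}

\title{Generalization of Every Local Minimizer in Nonlinear Least Squares\\
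via Landscape Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the generalization gap of local minimizers of ridge-regularized nonlinear least squares, under fixed design and strongly log-concave noise. Kharel, Kuzborskij, Rebeschini and Abbasi-Yadkori bounded the expected gap by an effective dimension of the trained model. They assume that the minimizer is smooth and nondegenerate, and that the fitted values do not jump as the responses vary. We remove all three assumptions, at a cost logarithmic in the number $N$ of local minima that can coexist in one reweighted objective. Our bound holds for any continuous model, with high probability, and for all local minimizers at once. Its leading term is the local degrees of freedom divided by $n$. For Gaussian noise the bound is two-sided, and its $\sqrt{\log N}$ term is optimal up to a constant. We also prove a prediction stability theorem that sharpens theirs and covers global minimizers that jump. For several overparameterized models, $\log N$ is far below the parameter count. The proof is a change of variables, built from the Stein kernel of the noise, that carries local minimizers to local minimizers.
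\end{abstract}

\section{Introduction}

Training a nonconvex model ends at a local minimizer, and one would like to read its generalization gap from the geometry of the objective near that point. Local geometry tells us how the fit moves under a small change of the data. It does not tell us whether training would have chosen a different minimizer. How much can this choice cost? We show that the cost is controlled by the logarithm of the number of local minima available at one time, however the choice is made.

\paragraph{Setup.}
Fix inputs $x_1,\dots,x_n$. The responses $Y_i$ are independent, and $Y_i$ has density $\pi_i=e^{-V_i}$ on an open interval $\cI_i$, with $V_i''\ge\alpha>0$. Put $\cI=\prod_i\cI_i$, $\mu=\E Y$ and $\xi=Y-\mu$. By \emph{Gaussian noise} we mean $\xi\sim\mathcal N(0,\alpha^{-1}I)$. The model is a continuous map $F(\theta)=(f(x_i;\theta))_{i\le n}$ from $\R^p$ to $\R^n$. For $\lambda\ge0$, the training objective, multiplied by $n$, is
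\[
Q_y(\theta)=\tfrac12\|F(\theta)-y\|^2+\tfrac{n\lambda}2\|\theta\|^2 .
\]
Vectors carry the Euclidean norm and matrices the operator norm. Let $Y'$ be an independent copy of $Y$. The generalization gap of a prediction vector $u$ is
$\gen(u)=\frac1{2n}(\E_{Y'}\|u-Y'\|^2-\|u-Y\|^2)$.
We fix a deterministic reference vector $c\in\R^n$, for example $c=\mu$. Then
\begin{equation}\label{eq:gap}
\gen(u)=\gen(c)+\tfrac1n\langle\xi,u-c\rangle .
\end{equation}
The term $\gen(c)$ has mean zero and does not depend on training.

A \emph{rule} is a Borel map $\wh\theta$ such that $\wh\theta(y)$ is a local minimizer of $Q_y$ for almost every $y\in\cI$, and such that $h=F\circ\wh\theta$ satisfies $\E\|h(Y)\|^2<\infty$. With $Y^{(i)}$ obtained from $Y$ by substituting $Y_i'$ for $Y_i$, its prediction stability is
\[
\Stab(h)=\frac1n\sum_{i=1}^n\E\bigl[(h_i(Y)-h_i(Y^{(i)}))^2\bigr].
\]

Call a local minimizer \emph{nondegenerate} if $F$ is $C^2$ near it and $H=\nabla^2Q_y/n\succ0$ there. Let $J$ be the Jacobian of $F$ at that point, $G=J^\top J/n$ and $\deff=\tr((H^{-1}G)^2)$. Kharel et al.\ \cite[Theorem~3 and Corollary~4]{KKRA} prove
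\begin{equation}\label{eq:source}
\Stab(h)\le\frac{4D_n}{\alpha n},\qquad
\E\gen(h(Y))\le\sqrt{\frac{8R_nD_n}{\alpha n}}+\frac{2D_n}{\alpha n},
\end{equation}
where $D_n=\E\deff$ and $R_n$ is the expected training loss. Their \emph{selection assumption} asks that $\wh\theta(y)$ be nondegenerate almost everywhere, and that $h$ lie in the Sobolev space $W^{1,2}$ of the law of $Y$, with weak derivative $JH^{-1}J^\top/n$. They show by example that it cannot simply be dropped. It is also restrictive. For a bias-free ReLU network with at least three layers, $\lambda>0$ and Gaussian noise, it forces the rule to predict zero (Proposition~\ref{prop:deep}).

The literature on degrees of freedom meets the same obstacle. Stein's formula \cite{Stein,Efron}, its Stein kernel version \cite{FGRS} and the second order formula of Bellec and Zhang \cite{BZ} all need weak differentiability. For projection onto a nonconvex set, Hansen and Sokol \cite{HS} show that Stein's formula misses a nonnegative singular term, and they ask whether it can be estimated or bounded. Such terms are expressed as boundary contributions in \cite{Tib,MH}. Cauchois, Ali and Duchi \cite{CAD}, following \cite{TR}, bound the cost of selecting from a finite list of linear smoothers by using the logarithm of its length. Local minimizers do not come from such a list. They appear and disappear as $y$ moves, and the total number of branches can far exceed the number present at any one $y$. Our bound counts only those that coexist. Table~\ref{tab:comp} compares the results, and Appendix~\ref{app:related} describes the origins of our tools.

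\subsection{Summary of contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{A bound with no selection assumption.}
Almost surely every local minimizer has an influence matrix $S$, and $\tr S^2=\deff$ in the nondegenerate case. Suppose that every reweighting of the objective, with weights in $[\frac12,\frac32]$ and arbitrary responses, has at most $N$ different prediction vectors at its local minimizers. Then with probability at least $1-\delta$, the prediction vector $u$ of every local minimizer satisfies (Theorem~\ref{thm:main})
\[
\gen(u)-\gen(c)\le\frac{\tr S}{\alpha n}
+O\biggl(\frac{\sqrt{(\alpha\|u-c\|^2+\deff)\Lambda}+(1+\|S\|)\Lambda}{\alpha n}\biggr),
\]
where $\Lambda$ is $\log(N/\delta)$ plus an iterated logarithm.

\item \textbf{A sharper and more general stability theorem.}
Under the selection assumption we replace $4\deff=4\sum_{i,j}S_{ij}^2$ in \eqref{eq:source} by $2\sum_iS_{ii}^2$. This step is elementary. Theorem~\ref{thm:stab} also covers bounded global minimizers that jump, with an extra term controlled by the first result.

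\item \textbf{Multiplicity of overparameterized models.}
For deep matrix factorization with Gaussian noise, $N$ is at most the smallest width plus one. With $k$ polynomial feature parameters of bounded degree and a linear head of any width, nondegenerate minimizers have $\log N=O(k\log n)$. For shallow ReLU networks we cover minimizers on activation boundaries.

\item \textbf{Necessity of the new terms.}
The $\sqrt{\log N}$ term is attained within a factor of three. Counting the minima of the observed objective alone is not enough (Proposition~\ref{prop:sharp}).
\end{enumerate}

\begin{table}[t]
\centering\footnotesize
\caption{Fixed design results on the generalization gap.}
\label{tab:comp}
\begin{tabular}{@{}p{.17\textwidth}p{.36\textwidth}p{.41\textwidth}@{}}
\toprule
Reference & Requirements & Conclusion\\
\midrule
Kharel et al.\ \cite{KKRA} & Selection assumption, strongly log-concave noise & Expected gap $O(\sqrt{R_nD_n/n}+D_n/n)$\\
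Stein \cite{Stein}, Bellec and Zhang \cite{BZ} & Sobolev rule, Gaussian noise & Mean and variance of $\alpha\langle\xi,u-c\rangle-\tr S$\\
Hansen and Sokol \cite{HS} & Projection onto a closed set, Gaussian noise & Stein's formula plus a singular term\\
Cauchois et al.\ \cite{CAD} & SURE choice among $N$ linear smoothers, Gaussian noise & Expected cost of selection, bounded through $\log N$\\
\midrule
This paper & Continuous model, $N$ coexisting minima, strongly log-concave noise & All local minimizers, high probability, bounded through $\tr S$ and $\log N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Multiplicity and Generalization Bound}
\label{sec:main}

We first attach an effective dimension to an arbitrary local minimizer and define the count that replaces the selection assumption. We then bound the gap directly. Stability comes last, because a general rule can be unstable and still have a small gap.

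\subsection{Effective dimension at an arbitrary local minimizer}

A \emph{fit} of $y$ is a vector $u=F(\theta)$, where $\theta$ is a local minimizer of $Q_y$. Choose a closed ball $B$ with rational center and radius, such that $\theta$ is interior to $B$ and minimizes $Q_y$ over $B$. The function
\[
\Phi_B(y')=\tfrac12\|y'\|^2-\min_BQ_{y'}
\]
is a maximum of affine functions, so it is convex. The \emph{influence matrix} $S=S(y,u)$ is its second derivative at $y$, in the sense of Alexandrov.

\begin{lemma}[Influence matrix]\label{lem:influence}
There is a Borel set $\Omega\subseteq\R^n$ with null complement such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Each $y\in\Omega$ has at most countably many fits. For each of them $S(y,u)\succeq0$ exists and does not depend on $\theta$ or $B$. The set $\cU$ of these pairs $(y,u)$ is Borel, and $S$ is Borel on it.
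\item Let $y\in\Omega$, let $\theta$ be a local minimizer with fit $u$, and let $\rho>0$ satisfy $\rho\|S\|<1$. Then $Q_y(\theta')-Q_y(\theta)\ge\frac\rho2\|F(\theta')-u\|^2$ for all $\theta'$ near $\theta$.
\item If such a $\theta$ is nondegenerate, then $S=JH^{-1}J^\top/n$, so $\tr S^2=\deff$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:influence}. From now on $\deff$ means $\tr S^2$ at every fit.

\subsection{Counting the minimizers that coexist}

The Stein kernel of $Y_i$ is
\[
\tau_i(z)=\frac{\E[\xi_i\mathbf 1\{Y_i>z\}]}{\pi_i(z)},\qquad z\in\cI_i .
\]
Put $T(z)=\diag(\alpha\tau_i(z_i))$ for $z\in\cI$. Then $0\prec T(z)\preceq I$ (Lemma~\ref{lem:kernel}), and $T=I$ for Gaussian noise.

\begin{definition}[Multiplicity]\label{def:mult}
A \emph{family} is a Borel set $\cF\subseteq\cU$. Write $\cF(y)=\{u:(y,u)\in\cF\}$. For $z\in\cI$ and $|t|\le\frac12$, let $m_t(z)$ be the number of pairs $(y,u)\in\cF$ such that
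\begin{equation}\label{eq:transport}
y=z+t\,T(z)(u-c),\qquad t\|S(y,u)\|<1 .
\end{equation}
For $N,\kappa\ge1$, the family has \emph{multiplicity at most $N$ at scale $\kappa$} if $\E\,m_t(Y)\le N$ for all $0<|t|\le1/(2\kappa)$.
\end{definition}

The function $m_t$ is Lebesgue measurable, since $\{m_t\ge j\}$ is a projection of a Borel set. The next lemma shows that the fits it counts all belong to one objective. Put
\[
Q_{\tilde y,w}(\theta)=\tfrac12\sum_iw_i(F_i(\theta)-\tilde y_i)^2+\tfrac{n\lambda}2\|\theta\|^2 .
\]
A local minimizer $\theta$ of $Q_{\tilde y,w}$ is \emph{firm} if, for some $\varepsilon>0$, we have $Q_{\tilde y,w}(\theta')-Q_{\tilde y,w}(\theta)\ge\varepsilon\|F(\theta')-F(\theta)\|^2$ near $\theta$. Let $N_\star\ge1$ bound the number of distinct vectors $F(\theta)$ at firm local minimizers, for every $\tilde y\in\R^n$ and $w\in[\frac12,\frac32]^n$. Parameter symmetries do not increase this count.

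\begin{lemma}[Local minimizers persist]\label{lem:persist}
Let $(y,u)\in\cU$ satisfy \eqref{eq:transport}. Every local minimizer of $Q_y$ with fit $u$ is a firm local minimizer of $Q_{\tilde y,w}$, where
\[
w_i=1-tT_{ii}(z),\qquad \tilde y_i=c_i+(z_i-c_i)/w_i .
\]
In particular, the family $\cU$ of all fits has multiplicity at most $N_\star$ at scale $1$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:transport} gives $w_i(\tilde y_i-u_i)=y_i-u_i$. With $\Delta=F(\theta')-u$, expanding the squares yields
\begin{equation}\label{eq:persist}
Q_{\tilde y,w}(\theta')-Q_{\tilde y,w}(\theta)=Q_y(\theta')-Q_y(\theta)-\tfrac t2\Delta^\top T(z)\Delta .
\end{equation}
Apply Lemma~\ref{lem:influence}(ii) with some $\rho>\max\{t,0\}$. Since $(\tilde y,w)$ does not depend on $(y,u)$, we get $m_t(z)\le N_\star$.
\end{proof}

For Gaussian noise the weights are equal. Then $\E\,m_t(Y)$ is at most the expected number of fits of the unweighted problem with response $c+(Y-c)/(1-t)$ and ridge $\lambda/(1-t)$.

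\subsection{Generalization of all local minimizers}

\begin{theorem}[Generalization without a selection assumption]\label{thm:main}
Let $F$ be continuous and let $\cF$ have multiplicity at most $N$ at scale $\kappa$. For example, take $\cF=\cU$, $N=N_\star$ and $\kappa=1$. Fix $\delta\in(0,1)$, and for each fit $u$ of $Y$ put
\[
\omega=\alpha\|u-c\|^2+2\deff,\qquad
\Lambda=\log(N/\delta)+2\log\bigl(3+\log(1+\omega)\bigr).
\]
With probability at least $1-\delta$, all $u\in\cF(Y)$ satisfy
\begin{equation}\label{eq:main}
\gen(u)-\gen(c)-\frac{\tr S}{\alpha n}
\le\frac{2\sqrt{\omega\Lambda}+4\max\{\kappa,\|S\|\}\Lambda}{\alpha n}.
\end{equation}
For Gaussian noise, the same bound holds for the absolute value of the left side with probability at least $1-2\delta$.
\end{theorem}

Both $S$ and $\deff$ are evaluated at the observed fit, and they need not have finite expectations. For a Sobolev rule and Gaussian noise, $\alpha n$ times the left side of \eqref{eq:main} has variance $\E[\alpha\|u-c\|^2+\deff]$ \cite[Theorem~2.1]{BZ}. Thus $\omega$ has the correct size within a factor of two. The theorem follows from one exponential inequality.

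\begin{proposition}[Exponential inequality for local minimizers]\label{prop:exp}
For every family $\cF$ and $0<t\le\frac12$,
\begin{equation}\label{eq:exp}
\E\sum_{\substack{u\in\cF(Y)\\ t\|S\|<1}}
\exp\Bigl(\alpha t\langle\xi,u-c\rangle-\frac{\alpha t^2}2\|u-c\|^2\Bigr)\det(I-tS)
\le\E\,m_t(Y).
\end{equation}
For Gaussian noise this also holds for $-\frac12\le t<0$.
\end{proposition}

\begin{proof}[Proof sketch]
Along each branch of fits, change variables from $y$ to the point $z$ in \eqref{eq:transport}. The movement of the fit contributes $\det(I-tT(z)S)\ge\det(I-tS)$. The kernel is evaluated at the new point $z$, so convexity of $V_i$ bounds the remaining factors, with no upper bound on $V_i''$. Each $z$ is reached at most $m_t(z)$ times. The full proof is in Appendix~\ref{app:exp}, and Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} and the next corollary.
\end{proof}

\begin{corollary}[Expected gap of an arbitrary rule]\label{cor:mean}
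Let a rule satisfy $h(Y)\in\cF(Y)$ almost surely, with $\cF$ as in Theorem~\ref{thm:main}. Put $\cE=\E\|h(Y)-c\|^2/n$, $D_n=\E\deff$ and $\ell=1+\log N$. Then
\[
\E\gen(h(Y))\le\frac{\E\tr S}{\alpha n}+r_n,\qquad
r_n=\sqrt{\frac{2\cE\ell}{\alpha n}}+\frac{(2\kappa+12\sqrt{D_n})\,\ell}{\alpha n}.
\]
\end{corollary}

Since $\E\tr S\le\sqrt{nD_n}$, every rule attains the order $\sqrt{(1+D_n)/n}$ when $\alpha$ is fixed and $N_\star$ and $\cE$ are bounded. The bound can be much smaller. Suppose that $\kappa$ is bounded and that $\E\tr S$, $D_n$ and $\alpha n\cE$ are $O(k)$, with $k\ge\ell^2$. Then it is $O(k/(\alpha n))$, even if the training loss is of order one.

\subsection{From generalization to stability}

A rule is \emph{monotone} if, for each $i$ and almost every value of the other responses, $y_i\mapsto h_i(y)$ agrees almost everywhere with a nondecreasing function. Define its \emph{jump term} by
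\[
\Gamma=\E\gen(h(Y))-\frac1n\sum_i\E[\tau_i(Y_i)S_{ii}].
\]

\begin{theorem}[Prediction stability with jumps]\label{thm:stab}
A monotone rule has $\Gamma\ge0$. If each $h_i$ takes values in an interval of length $b$, and $\bar\pi=\max_i\sup\pi_i$, then
\begin{equation}\label{eq:stab}
\Stab(h)^{1/2}\le\Bigl(\frac2{\alpha n}\sum_i\E S_{ii}^2\Bigr)^{1/2}+(4\bar\pi b\,\Gamma)^{1/2}.
\end{equation}
In addition:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item A rule satisfying the selection assumption is monotone and has $\Gamma=0$. Whether or not it is bounded,
\[
\Stab(h)\le\frac2{\alpha n}\sum_i\E S_{ii}^2\le\frac{2D_n}{\alpha n},\qquad
\E\gen(h(Y))\le\frac{\E\tr S}{\alpha n}.
\]
\item A rule that selects global minimizers is monotone.
\item In the setting of Corollary~\ref{cor:mean}, a monotone rule has $\Gamma\le r_n+\E\tr S/(\alpha n)$. For Gaussian noise, $\Gamma\le r_n$.
\end{enumerate}
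\end{theorem}

\begin{proof}[Proof sketch]
Split $y_i\mapsto h_i(y)$ into an absolutely continuous part and a singular part. The one dimensional Brascamp--Lieb inequality controls the first. The second is controlled by its covariance with $Y_i$, which averages to $\Gamma$. Appendix~\ref{app:stab} gives the details.
\end{proof}

Part (i) implies \cite[Theorem~3]{KKRA}, and its first inequality is an equality for linear ridge regression with Gaussian noise. For a rank $k$ projection with equal leverages it gives $2k^2/(\alpha n^2)$, where \eqref{eq:source} gives $4k/(\alpha n)$. The gap bound in (i) is the known Stein kernel argument. For global minimizers and Gaussian noise, $\alpha n\Gamma$ is the analogue of the singular term of \cite{HS}, and part (iii) bounds it.

\section{How the Model Affects Influence and Multiplicity}
\label{sec:models}

Theorem~\ref{thm:main} has a local input, $S$, and a global input, $N$. We now bound both. Throughout this section $\lambda>0$. The proofs are in Appendix~\ref{app:models}.

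\subsection{Covers of the trained Jacobian features}

At a nondegenerate minimizer, let $\gamma$ be the largest number such that $v^\top H^{-1}v\le\gamma^{-1}v^\top(G+\lambda I)^{-1}v$ on the range of $G$, with $\gamma=1$ if $G=0$. This is the factor $\gamma_{\rm pred}$ of \cite{KKRA}. Let $\mathcal C_J(\varepsilon)$ be the covering number of the rows of $J$ at radius $\varepsilon$, and put $\mathcal K=\inf_{\varepsilon>0}[\mathcal C_J(\varepsilon)+\varepsilon^2/\lambda]$.

\begin{proposition}[Cover bound at rate $1/n$]\label{prop:cover}
On the event of Theorem~\ref{thm:main}, every nondegenerate minimizer with fit $u\in\cF(Y)$ satisfies
\[
\gen(u)-\gen(c)\le\frac{2\mathcal K}{\gamma\alpha n}
+2\sqrt{\frac{\|u-c\|^2}{n}\cdot\frac{\Lambda}{\alpha n}}
+\frac{6\max\{\kappa,\gamma^{-1}\}\Lambda}{\alpha n}.
\]
\end{proposition}

The manifold and activation region estimates of \cite[Section~3]{KKRA} are bounds on $\mathcal K$. They enter here through $\mathcal K/n$, while they enter \eqref{eq:source} through its square root.

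\subsection{Deep factorizations and learned features}

\begin{proposition}[Deep matrix factorization]\label{prop:linear}
Let $F(\theta)=W_K\cdots W_1$, with $K\ge2$, $W_l\in\R^{d_l\times d_{l-1}}$ and $n=d_0d_K$. For Gaussian noise, the family of all fits has multiplicity at most $1+\min_ld_l$ at scale $1$.
\end{proposition}

For $K\ge3$, Proposition~\ref{prop:deep} shows that \eqref{eq:source} applies to no rule other than the zero predictor. Theorem~\ref{thm:main} gives a two-sided estimate for every local minimizer, with $\log N$ logarithmic in the width and independent of the depth.

\begin{proposition}[Learned features with a wide linear head]\label{prop:head}
Let $F(\beta,a)=\Psi(\beta)a$, where $\beta\in\R^k$, $a\in\R^q$, and the entries of the $n\times q$ matrix $\Psi$ are polynomials of degree at most $r$. For every $q$, the fits of nondegenerate minimizers form a family of multiplicity at most $(4rn+1)^k$ at scale $1$.
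\end{proposition}

\subsection{Lipschitz branches and shallow ReLU networks}

Restricting the family discards minimizers that training never returns.

\begin{proposition}[Lipschitz branches]\label{prop:lip}
Suppose $\cF(y)\subseteq\{h^1(y),\dots,h^N(y)\}$ for all $y$, where each $h^j$ is $\kappa$-Lipschitz and $\kappa\ge1$. Then $\cF$ has multiplicity at most $N$ at scale $\kappa$.
\end{proposition}

Now let $f(x;\theta)=q^{-1/2}\sum_{j\le q}a_j(w_j^\top x)_+$ on $\R^d$. The \emph{type} of a unit with $a_j\ne0$ consists of the sign of $a_j$ and the set $\{i:w_j^\top x_i>0\}$. Preactivations may vanish at training inputs.

\begin{proposition}[Shallow ReLU networks]\label{prop:relu}
For every width $q$, the fits of local minimizers with at most $k$ types lie in a family of multiplicity at most $(1+2(n+1)^d)^k$ at scale $1$. The fits of local minimizers with at least one zero unit lie in a family of multiplicity at most $1$ at scale $1$. Almost surely $\|S\|\le1$ in both families.
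\end{proposition}

The first count gives $\log N=O(kd\log n)$, an order that a union bound over subspaces would also give. The second carries no counting cost, however many units are active.

\section{Discussion}

The selection assumption can be exchanged for a count of coexisting local minima. After this exchange the effective dimension controls all local minimizers with high probability, including nonsmooth and degenerate ones.

The count is a global quantity, and it can be large or infinite. Proposition~\ref{prop:sharp} shows that some such quantity is needed. We have not obtained a useful bound on it for general deep ReLU networks. Our stability bound with jumps needs monotonicity and bounded predictions. As in \cite{KKRA}, the design is fixed and the loss is quadratic. Random design is not addressed.

\appendix

\section{Assumptions and Sharpness}

\subsection{Why deep models violate the selection assumption}

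\begin{proposition}[Deep homogeneous models jump]\label{prop:deep}
Let $F$ be continuous and positively homogeneous of degree $K>2$, and let $\lambda>0$. Under Gaussian noise, a rule satisfying the selection assumption has $h(Y)=0$ almost surely.
\end{proposition}

\begin{proof}
Let $\theta$ be a local minimizer of $Q_y$ with $u=F(\theta)\ne0$. The function
\[
g(s)=Q_y(s^{1/K}\theta)=\tfrac12\|su-y\|^2+\tfrac{n\lambda}2s^{2/K}\|\theta\|^2
\]
has a local minimum at $s=1$. From $g'(1)=0$ we get $\|u\|^2\le\langle u,y\rangle$, so $\|u\|\le\|y\|$. From $g''(1)\ge0$ we get $\|u\|^2\ge\frac{n\lambda}K(1-\frac2K)\|\theta\|^2$. Homogeneity and continuity give $\|u\|\le C\|\theta\|^K$ for a constant $C$. The last two inequalities imply $\|u\|\ge\varepsilon$ for some $\varepsilon>0$ that does not depend on $y$ or $\theta$.

Under the selection assumption, $\min\{1,\|h\|/\varepsilon\}$ therefore lies in $W^{1,2}_{\rm loc}(\R^n)$ and takes only the values $0$ and $1$. Its weak gradient vanishes, so it is almost everywhere constant. It equals $0$ almost everywhere on $\{\|y\|<\varepsilon\}$.
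\end{proof}

\subsection{Why the count, the reweighting and monotonicity are needed}

\begin{proposition}[Three examples]\label{prop:sharp}
Let the noise be Gaussian with $\alpha=1$, and let $a>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each $k$ dividing $n$ there is a rule with $N_\star=3^k$, $S=0$, $\cE=a^2$ and $\E\gen(h(Y))=a\sqrt{2k/(\pi n)}$. This exceeds one third of the term $\sqrt{2\cE\ell/n}$ in Corollary~\ref{cor:mean}.
\item For each $n$ there is a rule with $N_\star=3$, $S=0$, $|h_i|=a$ and $\Stab(h)=2a^2$.
\item For each $n$ there is a model in which almost every $y$ has exactly one fit, this fit lies in $[0,1]^n$ and has $S=0$, and the expected gap is $1/\sqrt{2\pi}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $\lambda=0$ and $c=\mu=0$. Split the sample into $k$ equal blocks and put $F_i(\theta)=a\max\{-1,\min\{1,\theta_j\}\}$ on block $j$. At a local minimizer of any $Q_{\tilde y,w}$, each block predicts $a$, $-a$ or its weighted mean response. So we may take $N_\star=3^k$. Choose $\wh\theta_j=2\operatorname{sign}(\bar Y_j)$, where $\bar Y_j$ is the block mean. The map $F$ is constant near this point, so it is a local minimizer with $S=0$. By \eqref{eq:gap} the expected gap is $a\E|\bar Y_1|=a\sqrt{2k/(\pi n)}$. Finally, $\pi(1+k\log3)/k<9$.

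(ii) In the same model take $k=1$ and $\wh\theta=2\prod_i\operatorname{sign}(Y_i)$. Replacing one response changes the prediction by $2a$ with probability $\frac12$.

(iii) Take $p=n$, $n\lambda=1$, $\mu_i=1$ and $F_i(\theta)=\phi(\theta_i)$, where $\phi(s)=1-\sqrt{(1-s^2)_+}$. On $[-1,1]$ we have $\phi^2+s^2=2\phi$. There the $i$th summand of $Q_y$ equals $(1-y_i)\phi(\theta_i)+y_i^2/2$. Outside this interval it is strictly increasing in $|\theta_i|$. If no $y_i$ equals $1$, the only fit is therefore $u_i=\mathbf 1\{y_i>1\}$. Its minimizers are global and do not move when $y$ moves slightly, so $S=0$. The expected gap is $\E(\xi_1)_+=1/\sqrt{2\pi}$.
\end{proof}

\section{Generalization and Stability Proofs}

We use the following standard results.
\begin{itemize}[leftmargin=*]
\item \emph{Alexandrov's theorem} \cite[Theorem~14.25]{Villani}. Let $\Phi:\R^n\to\R$ be convex. For almost every $y$ it is differentiable at $y$, and there is a symmetric $S\succeq0$ with
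\begin{equation}\label{eq:alex}
\begin{aligned}
\Phi(y+e)&=\Phi(y)+\langle\nabla\Phi(y),e\rangle+\tfrac12e^\top Se+o(\|e\|^2),\\
\nabla\Phi(y+e)&=\nabla\Phi(y)+Se+o(\|e\|).
\end{aligned}
\end{equation}
The second expansion is taken along points of differentiability.
\item \emph{$C^1$ approximation} \cite[3.1.8 and 3.1.16]{Federer}. If a map on $\R^n$ is approximately differentiable almost everywhere, then countably many Borel sets cover $\R^n$ up to a null set, and on each of them the map and its approximate derivative agree with those of a $C^1$ map. By \eqref{eq:alex} this applies to $\nabla\Phi$.
\item \emph{Area formula} \cite[3.2.5]{Federer}. If a $C^1$ map $\psi$ from an open subset of $\R^n$ to $\R^n$ is injective on a Borel set $Z$, then $\int_{\psi(Z)}g=\int_Z(g\circ\psi)|\det D\psi|$ for Borel $g\ge0$.
\item \emph{Brascamp--Lieb inequality} \cite{BL}. For locally absolutely continuous $g\in L^2(\pi_i)$, we have $\operatorname{Var}g(Y_i)\le\alpha^{-1}\E g'(Y_i)^2$.
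\end{itemize}

\subsection{Proof of Lemma~\ref{lem:influence}}\label{app:influence}

(i) Enumerate the closed rational balls as $B_1,B_2,\dots$ and write $\Phi_k=\Phi_{B_k}$. Choose a Borel set $\Omega_0$ with null complement on which \eqref{eq:alex} holds for every $\Phi_k$. Denote the first and second derivatives by $u_k$ and $S_k$. They are Borel on $\Omega_0$, being limits of difference quotients. If $y$ belongs to $\{u_k=u_l\}$ and is a density point of this set, the second expansion in \eqref{eq:alex} gives $S_k(y)=S_l(y)$. By the Lebesgue density theorem we can remove a Borel null set and obtain $\Omega\subseteq\Omega_0$ on which
\begin{equation}\label{eq:agree}
u_k(y)=u_l(y)\quad\Longrightarrow\quad S_k(y)=S_l(y)\qquad\text{for all }k,l.
\end{equation}

Suppose $\theta$ minimizes $Q_y$ over $B_k$. For $\theta'\in B_k$ and $e\in\R^n$, the definition of $\Phi_k$ gives
\begin{equation}\label{eq:subgrad}
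\Phi_k(y+e)\ge\Phi_k(y)+\langle e,F(\theta')\rangle-\bigl(Q_y(\theta')-Q_y(\theta)\bigr).
\end{equation}
Taking $\theta'=\theta$ shows that $F(\theta)$ is a subgradient, so $F(\theta)=u_k(y)$ when $y\in\Omega$. Let $E_k$ be the set of $y\in\Omega$ for which the minimum over $B_k$ is attained at an interior point. It is Borel, being the union of the sets $\Omega\cap\{\Phi_{B'}=\Phi_k\}$ over smaller concentric rational balls $B'$. We have shown that
\[
\cU=\bigcup_k\{(y,u_k(y)):y\in E_k\}.
\]
Together with \eqref{eq:agree}, this proves (i).

(ii) Choose $B_k$ with $\theta$ an interior minimizer, and put $\Delta=F(\theta')-u$. By continuity, $\Delta\to0$ as $\theta'\to\theta$. Use \eqref{eq:subgrad} and \eqref{eq:alex} with $e=\rho\Delta$ to get
\[
Q_y(\theta')-Q_y(\theta)\ge\rho\bigl(1-\tfrac12\rho\|S\|-o(1)\bigr)\|\Delta\|^2 .
\]
Since $\rho\|S\|<1$, the claim follows.

(iii) Choose $B_k$ around $\theta$ so small that $Q_{y'}$ is strictly convex on it for all $y'$ near $y$. As in \cite[Lemma~2]{KKRA}, the implicit function theorem gives a $C^1$ branch $\theta_{y'}$ of stationary points, with derivative $(nH)^{-1}J^\top$ at $y$. These points minimize $Q_{y'}$ over $B_k$. Hence $u_k(y')=F(\theta_{y'})$ for $y'\in\Omega$ near $y$, and $S=JH^{-1}J^\top/n$. \qed

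\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

In this subsection and the next we take $\mu=0$ and $\alpha=1$. To reduce to this case, apply $v\mapsto\sqrt\alpha(v-\mu)$ to $y$, $F$ and $c$, and replace $\lambda$ by $\alpha\lambda$. This preserves local minimizers, $S$, $T$ and $m_t$.

We begin with one coordinate and drop the index $i$.

\begin{lemma}[A step along the Stein kernel]\label{lem:kernel}
The kernel $\tau$ is $C^1$ and $0<\tau\le1$. For $y$ in the support interval and $s\in\R$, the equation $y=z+s\tau(z)$ has a smallest solution $z=z(y,s)$ in that interval. This solution is Borel in $(y,s)$, and
\begin{equation}\label{eq:onedim}
0\le\pi(y)\,e^{sy-s^2/2}\,\bigl(1+s\tau'(z)\bigr)\le\pi(z).
\end{equation}
\end{lemma}

\begin{proof}
Write the interval as $(a_-,a_+)$. The function $\tau(z)\pi(z)=\int_z^{a_+}x\pi(x)\,dx$ is positive and tends to zero at both ends, because the mean is zero. Differentiating it shows that $\tau$ is $C^1$ and
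\begin{equation}\label{eq:ode}
\tau'(z)=V'(z)\tau(z)-z .
\end{equation}
The function $g=(1-\tau)\pi$ has derivative $(z-V'(z))\pi(z)$, and $z-V'(z)$ is nonincreasing. So $g$ is quasiconcave. Its lower limits at both ends are nonnegative. Hence $g\ge0$, that is, $\tau\le1$.

Suppose $a_+<\infty$ and fix $z_0$ in the interval. For $z_0\le z\le x<a_+$, convexity gives $\pi(x)/\pi(z)\le e^{|V'(z_0)|(a_+-z_0)}$. Thus $\tau(z)\to0$ as $z\to a_+$. The same holds at a finite left endpoint. As $\tau$ is bounded, $z+s\tau(z)$ tends to $a_\pm$ as $z\to a_\pm$ in all cases. The solutions therefore form a nonempty compact set. To the left of the smallest one we have $z+s\tau(z)<y$, so $1+s\tau'\ge0$ at that solution. Also $z(y,s)\le x$ if and only if $\sup_{z\le x}(z+s\tau(z))\ge y$, which proves measurability.

Strong convexity gives $V(y)\ge V(z)+s\tau V'(z)+s^2\tau^2/2$, where $\tau=\tau(z)$. Moreover $1+s\tau'(z)\le e^{s\tau'(z)}$. The middle expression in \eqref{eq:onedim} is thus at most $\pi(z)$ times the exponential of
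\[
-s\tau V'(z)-\tfrac12s^2\tau^2+s(z+s\tau)-\tfrac12s^2+s\tau'(z)
=-\tfrac12s^2(1-\tau)^2\le0 .
\]
The equality uses \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Write $\pi$ for the product density.

\emph{Step 1: smooth pieces.}
Consider the pairs $(y,u)\in\cF$ with $y\in\cI$ and $t\|S(y,u)\|<1$. Assign each pair to the first $k$ with $y\in E_k$ and $u=u_k(y)$, and apply $C^1$ approximation to each $u_k$. After discarding a null set of $y$, these pairs form a countable disjoint union of graphs
$\{(y,\phi(y)):y\in P\}$.
Here $P$ is Borel, $\phi:\R^n\to\R^n$ is $C^1$, and $D\phi(y)=S(y,\phi(y))$ on $P$. Put $s(y)=t(\phi(y)-c)$. One such graph contributes $\int_Pg$ to the left side of \eqref{eq:exp}, where
\[
g(y)=\pi(y)\exp\bigl(\langle s(y),y\rangle-\tfrac12\|s(y)\|^2\bigr)\det(I-tS).
\]

\emph{Step 2: local inverses.}
Define a Borel map $\zeta:P\to\cI$ by $\zeta_i(y)=z_i(y_i,s_i(y))$, using Lemma~\ref{lem:kernel}. The $C^1$ function
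\[
\Xi(y,z)=y-z-T(z)s(y)
\]
vanishes on the graph of $\zeta$. On that graph,
\[
\partial_y\Xi=I-tT(z)S,\qquad
\partial_z\Xi=-\diag\bigl(1+s_i(y)\tau_i'(z_i)\bigr).
\]
For $t>0$, since $T\preceq I$ and $t\|S\|<1$,
\begin{equation}\label{eq:det}
\det(I-tTS)=\det(I-tS^{1/2}TS^{1/2})\ge\det(I-tS)>0 .
\end{equation}
For Gaussian noise $T=I$, and \eqref{eq:det} also holds for $t<0$.

By the implicit function theorem, the graph of $\zeta$ is covered by open sets $O_j\times O_j'$ in which the zero set of $\Xi$ equals $\{(\psi_j(z),z):z\in O_j'\}$, with $\psi_j$ of class $C^1$. Countably many such sets suffice. Split the graph of $\zeta$ into disjoint Borel sets $\mathcal G_j\subseteq O_j\times O_j'$, and put
\[
Z_j=\{z\in O_j':(\psi_j(z),z)\in\mathcal G_j\}.
\]
Each $Z_j$ is Borel. We have $\zeta(\psi_j(z))=z$ on $Z_j$, so $\psi_j$ is injective there. The sets $\psi_j(Z_j)$ partition $P$.

\emph{Step 3: change of variables.}
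Let $z\in Z_j$ and $y=\psi_j(z)$. Implicit differentiation, with the signs from \eqref{eq:onedim} and \eqref{eq:det}, gives
\[
|\det D\psi_j(z)|=\frac{\prod_i(1+s_i(y)\tau_i'(z_i))}{\det(I-tT(z)S)} .
\]
Multiplying \eqref{eq:onedim} over the coordinates and using \eqref{eq:det}, we obtain $g(y)|\det D\psi_j(z)|\le\pi(z)$. The area formula now gives
\[
\int_Pg\le\sum_j\int_{Z_j}\pi(z)\,dz .
\]

\emph{Step 4: counting.}
Sum over all the graphs of Step~1. For a fixed $z$, each set $Z_j$ that contains $z$ yields a pair $(y,u)=(\psi_j(z),\phi(\psi_j(z)))\in\cF$ satisfying \eqref{eq:transport}. Different sets yield different pairs, because both decompositions were disjoint. So $z$ lies in at most $m_t(z)$ of the sets, and the sum is at most $\int m_t\,\pi$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:mean}}\label{app:main}

For a fit $u$ put $X=\langle\xi,u-c\rangle-\tr S$. By \eqref{eq:gap}, the left side of \eqref{eq:main} is $X/n$. We have $\log(1-x)\ge-x-x^2$ for $x\le\frac12$. Applied to the eigenvalues of $tS$, this turns \eqref{eq:exp} into
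\begin{equation}\label{eq:mgf}
\E\sum_{u\in\cF(Y):\ t\|S\|\le1/2}e^{tX-t^2\omega/2}\le N,\qquad 0<t\le\frac1{2\kappa}.
\end{equation}
For Gaussian noise, using $-t$ in \eqref{eq:exp} gives the same bound with $-X$ in place of $X$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_j=2^{-j}/\kappa$ for $j\ge1$. Apply Markov's inequality to \eqref{eq:mgf} at $t_j$, with failure probability $\delta/(j(j+1))$. With probability at least $1-\delta$, for all $j$ and all $u\in\cF(Y)$ with $t_j\|S\|\le\frac12$,
\begin{equation}\label{eq:grid}
X\le\frac{t_j\omega}2+\frac{\log(N/\delta)+2\log(j+1)}{t_j}.
\end{equation}
Fix a fit $u$. Put $\bar s=\max\{\kappa,\|S\|\}$ and $\rho=\max\{2\bar s,\sqrt{\omega/(2\Lambda)}\}$. Since $\rho\ge1/t_1$, there is $j\ge1$ with $\rho\le1/t_j<2\rho$. For this $j$ we have $t_j\|S\|\le\frac12$.

We have $2\|S\|\le\sqrt{2\omega}$ and $\kappa,\Lambda\ge1$. Hence $2^j<2\rho/\kappa\le4\sqrt{1+\omega}$, and so $j+1\le3+\log(1+\omega)$. The numerator of the last term in \eqref{eq:grid} is therefore at most $\Lambda$. The function $x\mapsto\omega/(2x)+x\Lambda$ is increasing for $x\ge\rho$. Thus
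\[
X\le\frac{\omega}{4\rho}+2\rho\Lambda
\le\tfrac54\sqrt{2\omega\Lambda}+4\bar s\Lambda
\le2\sqrt{\omega\Lambda}+4\bar s\Lambda .
\]
For Gaussian noise, repeat the argument with $-X$ and take a union bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
We may assume $D_n<\infty$. Evaluate $X$, $S$ and $\omega$ at $u=h(Y)$. Fix $0<t\le1/(2\kappa)$. For $k\ge0$ put $t_k=2^{-k}t$ and
\[
M_k=\mathbf 1\{t_k\|S\|\le\tfrac12\}\,e^{t_kX-t_k^2\omega/2}.
\]
Then $\E M_k\le N$ by \eqref{eq:mgf}. Let $j$ be the first index with $t_j\|S\|\le\frac12$. Use the inequality $x\le a+e^{x-a-1}$ with $x=t_jX-t_j^2\omega/2$ and $a=\log(4^jN)$. This gives
\[
X\le\frac{t\omega}2+\frac{2^j(\log N+j\log4)}{t}+\frac1{eNt}\sum_{k\ge0}2^{-k}M_k .
\]
The last term has expectation at most $1/t$. If $j\ge1$, then $2^j<4t\|S\|$ by minimality, and $j\le2^{j-1}$. So in all cases $2^j\le1+4t\|S\|$ and $j2^j\le8t^2\|S\|^2$. Since $\E\omega=n\cE+2D_n$, $\E\|S\|^2\le D_n$ and $1+8\log4<25/2$,
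\[
\E X\le\frac t2(n\cE+25D_n)+\frac\ell t+4\ell\sqrt{D_n}.
\]
Take $t=\min\{1/(2\kappa),\sqrt{2\ell/(n\cE+25D_n)}\}$. The first two terms are then at most $\sqrt{2\ell(n\cE+25D_n)}+2\kappa\ell$. As $\ell\ge1$ and $\sqrt{50}<8$,
\[
\E X\le\sqrt{2n\cE\ell}+(2\kappa+12\sqrt{D_n})\ell .
\]
Divide by $n$ and use $\E\gen(c)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

We return to general $\mu$ and $\alpha$. Let $P_i$ be the distribution function of $Y_i$. For $x\in\cI_i$, independence gives
\begin{align*}
\tau_i(x)\pi_i(x)&=\E\bigl[(Y_i-Y_i')\mathbf 1\{Y_i'<x<Y_i\}\bigr]\\
&=P_i(x)\,\E(Y_i-x)_++(1-P_i(x))\,\E(x-Y_i)_+
\ \ge\ \frac{P_i(x)(1-P_i(x))}{2\bar\pi}.
\end{align*}
The inequality holds because the density bound forces $\E(Y_i-x)_+\ge(1-P_i(x))^2/(2\bar\pi)$ and $\E(x-Y_i)_+\ge P_i(x)^2/(2\bar\pi)$. For a nondecreasing $g\in L^2(\pi_i)$, write its increments as integrals of $dg$. Tonelli's theorem gives Hoeffding's covariance identity and a companion bound:
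\begin{equation}\label{eq:hoeffding}
\begin{gathered}
\Cov(Y_i,g(Y_i))=\int\tau_i\pi_i\,dg,\\
\E|g(Y_i)-g(Y_i')|=2\int P_i(1-P_i)\,dg\le4\bar\pi\Cov(Y_i,g(Y_i)).
\end{gathered}
\end{equation}

Consider a monotone rule. Condition on the other responses $Y_{-i}$, and let $g$ be the nondecreasing version of $y_i\mapsto h_i(y)$. We claim that $g'=S_{ii}$ almost everywhere. The sets $\{y\in E_k:h(y)=u_k(y)\}$ cover $\cI$ up to a null set. On almost every line in direction $i$, almost every point is therefore a point of differentiability of $g$, and a member and density point of a subset of $\Omega$ on the line where $g=(u_k)_i$ and $h=u_k$ for some $k$. At such a point \eqref{eq:alex} gives $g'=(S_k)_{ii}=S_{ii}$.

Write $g=g_{\rm a}+g_{\rm s}$, where $g_{\rm a}$ is locally absolutely continuous with derivative $S_{ii}$, and $g_{\rm s}$ is singular. Both parts are nondecreasing, so their increments are bounded by those of $g$. By \eqref{eq:hoeffding},
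\[
\Gamma_i:=\E[\xi_ih_i(Y)-\tau_i(Y_i)S_{ii}\mid Y_{-i}]=\int\tau_i\pi_i\,dg_{\rm s}\ge0 .
\]
By \eqref{eq:gap}, $\Gamma=\frac1n\sum_i\E\Gamma_i\ge0$. Conditionally on $Y_{-i}$, the Brascamp--Lieb inequality and \eqref{eq:hoeffding} give
\[
\E(g_{\rm a}(Y_i)-g_{\rm a}(Y_i'))^2\le\frac2\alpha\E[S_{ii}^2\mid Y_{-i}],\qquad
\E(g_{\rm s}(Y_i)-g_{\rm s}(Y_i'))^2\le4\bar\pi b\,\Gamma_i .
\]
Apply Minkowski's inequality, first conditionally and then over $Y_{-i}$ and $i$. This proves \eqref{eq:stab}.

(i) The density of $Y$ is positive and continuous on $\cI$, so the selection assumption gives $h\in W^{1,2}_{\rm loc}(\cI)$. On almost every line in direction $i$, the function $h_i$ therefore has a locally absolutely continuous version, with derivative $(JH^{-1}J^\top)_{ii}/n\ge0$. The rule is monotone and $g_{\rm s}$ is constant. Hence $\Gamma=0$, and the bound $b$ is not used. The remaining claims follow from $\sum_iS_{ii}^2\le\tr S^2$ and $\tau_i\le1/\alpha$.

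(ii) Add the inequalities $Q_y(\wh\theta(y))\le Q_y(\wh\theta(y'))$ and $Q_{y'}(\wh\theta(y'))\le Q_{y'}(\wh\theta(y))$. The result is $\langle h(y)-h(y'),y-y'\rangle\ge0$.

(iii) Use Corollary~\ref{cor:mean} and $\tau_iS_{ii}\ge0$. For Gaussian noise, $\tau_i=1/\alpha$. \qed

\section{Model Proofs}\label{app:models}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
The rows of $J$ lie in the range of $G$, so $S\preceq\gamma^{-1}J(G+\lambda I)^{-1}J^\top/n$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $G$. Then $\|S\|\le\gamma^{-1}$ and $\tr S\le\gamma^{-1}\sum_j\min\{1,\nu_j/\lambda\}$. We now use the covering argument of \cite{KKRA}. Every row of $J$ is within $\varepsilon$ of the span of $\mathcal C_J(\varepsilon)$ centers, so $\sum_{j>\mathcal C_J(\varepsilon)}\nu_j\le\varepsilon^2$. Hence $\tr S\le\mathcal K/\gamma$. Finally, $\deff\le\|S\|\tr S$ gives
\[
2\sqrt{\omega\Lambda}\le2\sqrt{\alpha\Lambda}\,\|u-c\|+\tr S+2\|S\|\Lambda .
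\]
Substitute this into \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The local minimizers of this problem are characterized in \cite{CJW}. We derive the count directly. By Lemma~\ref{lem:persist}, it suffices to count the end-to-end matrices at local minimizers of
\[
\tfrac12\|W_K\cdots W_1-\tilde y\|_F^2+\tfrac\eta2\sum_l\|W_l\|_F^2,\qquad \eta=\frac{n\lambda}{1-t}.
\]
The response $\tilde y=c+(Y-c)/(1-t)$ has a density, so almost surely its singular values are distinct and positive.

Stationarity gives $W_{l+1}^\top W_{l+1}=W_lW_l^\top$. Start from a compact singular value decomposition of $W_1$, of rank $k\le\min_ld_l$. By induction, $W_l=U_l\Sigma^{1/K}U_{l-1}^\top$, where each $U_l$ has $k$ orthonormal columns and $\Sigma=\diag(s_1,\dots,s_k)\succ0$. Put $\varphi(s)=s+\eta s^{2/K-1}$. Stationarity in $W_K$ and in $W_1$ reads
\[
\tilde y\,U_0=U_K\varphi(\Sigma),\qquad \tilde y^\top U_K=U_0\varphi(\Sigma).
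\]
So the $j$th columns of $U_K$ and $U_0$ form a singular pair of $\tilde y$, with singular value $\sigma_j=\varphi(s_j)$.

If we vary $s_j$ in all layers, the objective has derivative $\varphi(s)-\sigma_j$. Local minimality forces $\varphi'(s_j)\ge0$. The function $\varphi$ is strictly increasing for $K=2$ and strictly convex for $K\ge3$. In both cases it is injective on $\{\varphi'\ge0\}$, so $\sigma_j$ determines $s_j$.

Suppose some singular value $\sigma'>\sigma_j$ is not used. Rotate the $j$th columns of $U_K$ and $U_0$ by an angle $\vartheta$ toward its singular vectors. This preserves the Frobenius norms of the layers and of their product. It lowers the objective by $s_j(\sigma'-\sigma_j)\sin^2\vartheta$, a contradiction. Thus the $k$ largest singular values are used, and the product is determined by $k\in\{0,\dots,\min_ld_l\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:head}]
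The pairs $(y,\theta)$ with $\theta$ nondegenerate form a $\sigma$-compact set, so the family is Borel. Let $\theta=(\beta,a)$ be a nondegenerate minimizer whose fit is counted by $m_t(z)$. By \eqref{eq:persist}, it is stationary for $Q_{\tilde y,w}$, with Hessian $nH-tJ^\top T(z)J$. This matrix is positive definite, since $\|(nH)^{-1/2}J^\top J(nH)^{-1/2}\|=\|S\|$ and $t\|S\|<1$.

The objective is strongly convex in $a$, so $\beta$ determines $a$. Minimizing over $a$ leaves
\[
R(\beta)=\frac{n\lambda}2\Bigl(\|\beta\|^2+\tilde y^\top\bigl(\Psi(\beta)\Psi(\beta)^\top+n\lambda\diag(w)^{-1}\bigr)^{-1}\tilde y\Bigr).
\]
Our $\beta$ is a critical point of $R$. The Hessian of $R$ there is a Schur complement of the matrix above, so it is positive definite. By Cramer's rule $R=A_1/A_2$ for polynomials with $A_2>0$, $\deg A_2\le2rn$ and $\deg A_1\le2rn+2$. Thus $\beta$ is a nonsingular solution of $A_2\nabla A_1-A_1\nabla A_2=0$. These are $k$ equations of degree at most $4rn+1$ in $k$ unknowns. By B\'ezout's theorem they have at most $(4rn+1)^k$ nonsingular solutions.
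\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
For $|t|\le1/(2\kappa)$, the map $y\mapsto z+tT(z)(h^j(y)-c)$ is $\frac12$-Lipschitz, so it has at most one fixed point. Hence $m_t(z)\le N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
We use the convex reformulation of \cite{PE} and the zero unit argument of \cite{HV}. By Sauer's lemma there are at most $2(n+1)^d$ types. For a type $\chi=(\epsilon,A)$, let $C_\chi$ be the closed convex cone of vectors $v$ with $v^\top x_i\ge0$ for $i\in A$ and $v^\top x_i\le0$ for $i\notin A$. On this cone, $v\mapsto\epsilon q^{-1/2}((v^\top x_i)_+)_i$ agrees with a linear map $M_\chi$. For a set $\mathcal T$ of types, put
\[
R_{\mathcal T}(u)=\inf\Bigl\{n\lambda\sum_{\chi\in\mathcal T}\|v_\chi\|:\ v_\chi\in C_\chi,\ \sum_{\chi\in\mathcal T}M_\chi v_\chi=u\Bigr\}.
\]
This function is proper, convex and, by coercivity, lower semicontinuous. Its proximal map $h^{\mathcal T}(y)=\arg\min_u[\frac12\|u-y\|^2+R_{\mathcal T}(u)]$ is therefore $1$-Lipschitz.

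Let $\theta$ be a local minimizer of $Q_y$. Rescaling a unit to $(sa_j,w_j/s)$ preserves $F$, so $|a_j|=\|w_j\|$. For a nonzero unit of type $\chi_j=(\epsilon_j,A_j)$, put $v_j=|a_j|w_j$. The inverse map $v\mapsto(\epsilon_j\|v\|^{1/2},v/\|v\|^{1/2})$ is continuous, also at $0$. Hence $(v_j)$ is a local minimizer, and so a global minimizer, of the convex function
\[
\tfrac12\Bigl\|\sum_jM_{\chi_j}v_j-y\Bigr\|^2+n\lambda\sum_j\|v_j\|\qquad\text{on }\prod_jC_{\chi_j}.
\]
Merging blocks of equal type does not increase the penalty. Therefore $F(\theta)=h^{\mathcal T}(y)$, where $\mathcal T$ is the set of types used. There are at most $(1+2(n+1)^d)^k$ sets with $|\mathcal T|\le k$.

If some unit is zero, it can be given any type. The current point is then optimal in each block of the convex problem that includes all types. The nonsmooth part of this problem is separable, so blockwise optimality implies global optimality. Thus $F(\theta)=h^{\mathcal T}(y)$ with $\mathcal T$ the set of all types.

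In each case, take the family of pairs in $\cU$ that lie on the graphs of these maps, and apply Proposition~\ref{prop:lip}. Finally, at almost every point of a set $\{u_l=h^{\mathcal T}\}$, the density theorem, \eqref{eq:alex} and the Lipschitz bound give $\|S_l\|\le1$.
\end{proof}

\section{Further Related Work}\label{app:related}

\paragraph{Changes of variables.}
For Gaussian noise and a single smooth map, \eqref{eq:exp} is the classical change of variables formula with multiplicity, familiar from Ramer's work and its extensions to noninvertible shifts \cite{Ramer,UZ}. The bound $\tau\le1/\alpha$ is also known; see \cite{Fathi}. We add two ingredients. Lemma~\ref{lem:persist} bounds the multiplicity by the number of local minima of one least squares objective. Lemma~\ref{lem:kernel} extends the inequality to strongly log-concave noise with the Gaussian constants.

\paragraph{Convex potentials.}
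Hansen and Sokol \cite{HS} differentiate a projection onto a closed set by writing it as the gradient of a convex function. They also obtain the formula $\tr(H^{-1}G)$ for its divergence. Lemma~\ref{lem:influence} applies this device on countably many balls in order to reach every local minimizer.

\paragraph{Counting local minima.}
The Kac--Rice method also combines the area formula with a first moment bound. It has been used to count and locate the local minima of empirical risks with Gaussian design in proportional asymptotics \cite{MBB,AMS,MS}. Our result takes a count as its input, and converts it into a finite sample bound for an arbitrary design and model.

\paragraph{Weight decay and depth.}
It is known that weight decay creates spurious minima in deep linear networks \cite{ZLM,CJW}. Proposition~\ref{prop:deep} uses the same scaling effect to show that the selection assumption fails for deep homogeneous models.

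\end{document}
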